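\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\qed}{\hfill $\square$\par\medskip}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\def\Proof{\noindent{\bf Proof.}\quad}

\begin{document}
\title{Bayesian shrinkage prediction for regression\\
without rotation invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kullback--Leibler prediction in the Normal model is studied when the future
covariance, or the future design, is random and the prior may not depend on
its value. Kobayashi and Komaki treated this problem under rotation invariance
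of both the training and the future covariance. Here the former is fixed and
the latter has any distribution with finite minimax risk.

Let $r$ be the dimension spanned by the possible future designs. We first show
that the predictive density of the uniform prior can be dominated if and only
if $r\geq3$. In that case an explicit prior gives a dominating density that is
admissible. A proper prior can be minimax if and only if $r\geq5$.

Next, we show that some prior in the class of Kobayashi and Komaki dominates
the uniform prior if and only if an effective dimension $\kappa$ exceeds two.
For the rescaled Stein prior in dimension $d$, the condition
$\kappa\geq d/2+1$ is necessary, and it is sufficient under an explicit bound
on the average leverage.

These are finite sample results. In linear regression they hold conditionally
on the training design, even if only one response is predicted.
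\end{abstract}

\section{Introduction}
Let $y\sim N_d(\mu,\Sigma)$ be observed, with $\mu$ unknown and
$\Sigma\succ0$ known. The variable to be predicted is
$$
\tilde y\sim N_{\tilde p}(B\mu,I),
$$
where $B$ is a random $\tilde p\times d$ matrix whose distribution does not
involve $\mu$, and $(B,\tilde y)$ is independent of $y$. A future sample from
$N_d(\mu,\tilde\Sigma)$ corresponds to $B=\tilde\Sigma^{-1/2}$. In regression,
$B$ is the future design divided by the standard deviation of the noise.

A predictive density $\hat p(\tilde y|y,B)$ may use the value of $B$. Its risk is
$$
R_{\rm KL}(\hat p,\mu)
:=E\log\frac{N_{\tilde p}(\tilde y;B\mu,I)}{\hat p(\tilde y|y,B)},
$$
the expectation being over $y$, $B$ and $\tilde y$. We write $p_\pi$ for the
Bayesian predictive density of a prior $\pi$ on $\mu$. Priors never depend on
the value of $B$, so that one posterior distribution serves for all future
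designs. The uniform prior gives
$p_{\rm I}=N_{\tilde p}(By,I+B\Sigma B^\top)$, with constant risk
$$
R_0=\tfrac12E\log|I+B\Sigma B^\top|.
$$
Our only standing assumption is $0<R_0<\infty$.

For proportional covariances and $d\geq3$, \cite{komaki2001} showed that the
Stein prior $\pi_{\rm S}(\mu)=\|\mu\|^{2-d}$ improves on the uniform prior.
\cite{liang2002} obtained proper minimax priors for $d\geq5$, \cite{glx2006}
treated superharmonic priors, and \cite{bgx2008} studied admissibility. For a
fixed $B$, dominating priors were found by \cite{gx2008} and
\citet[Theorem 3.2]{kk2008}; see \cite{komaki2015} for the asymptotic theory
in general models. These priors are scaled by means of $B$, and $B$ must have
rank at least three.

The closest earlier result is Theorem 2.5 of \cite{kk2008}, where $\Sigma$ and
$\tilde\Sigma$ are independent random matrices with rotation invariant
distributions. It states that, for $d\geq3$ and a non-constant rotation
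invariant superharmonic $\pi$, the rescaled prior
$\pi_\Sigma(\mu):=\pi(\Sigma^{-1/2}\mu)$ dominates the uniform prior once the
risk is averaged over both matrices. The invariance assumption excludes most
fixed designs, as well as intercepts and discrete covariates.

In the present paper we remove both invariance assumptions and the average
over $\Sigma$, and we find the exact conditions that take their place. Put
$$
\Sigma_w:=(\Sigma^{-1}+B^\top B)^{-1},\qquad
C:=I-\Sigma^{-1/2}\Sigma_w\Sigma^{-1/2},\qquad \bar C:=E\,C .
$$
Then $0\preceq C\prec I$. Let $c_1\geq\dots\geq c_r>0$ be the non-zero
eigenvalues of $\bar C$, and let
$$
\kappa:=(c_1+\dots+c_r)/c_1 .
$$
Since $\ker C=\ker B\Sigma^{1/2}$, the rank $r$ is the dimension of the
smallest subspace that contains the rows of $B$ almost surely. It can equal
$d$ when $B$ has a single row. Section \ref{sec:main} shows that $r$ decides
whether $p_{\rm I}$ can be improved, and constructs admissible improvements.
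Section \ref{sec:radial} shows that $\kappa$ decides whether it can be
improved by a prior of the class of \cite{kk2008}. Regression is treated in
Section \ref{sec:reg}.

Several ideas come from estimation under quadratic loss. Our priors are of the
type introduced by \cite{strawderman1971} and \cite{berger1976}. The
thresholds three and five go back to Stein and to \cite{strawderman1971} and
\cite{brown1971}, conditions on the ratio of a trace to a largest eigenvalue
go back to \cite{bock1975}, and \cite{brown1990} showed that averaging over an
ancillary design can destroy admissibility. Quadratic risk is linear in the
loss matrix, so a random loss matrix can be replaced by its mean when the
estimator does not use it. The predictive risk is not linear in $C$, and this
replacement is then invalid (Example \ref{ex:counter}). Our main tool,
Proposition \ref{prop:key}, controls the non-linear part.

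\section{Prior distributions for an arbitrary future design}
\label{sec:main}
We begin with two lemmas and a risk inequality, and then prove the main
theorem. Matrix norms are operator norms, and $\xi,\xi',\xi''$ denote
independent standard Normal vectors. Let
$$
m_\pi(z;S):=\int N_d(z;\mu,S)\,\pi(\diff\mu),\qquad
\phi_\pi(\mu,S):=E\log m_\pi(\mu+S^{1/2}\xi;S).
$$
The gain of $\pi$ is $G(\pi,\mu):=R_0-R_{\rm KL}(p_\pi,\mu)$. It is the
expectation of the gain $G(\pi,\mu|B)$ computed with $B$ held fixed.

The first lemma is known for fixed $B$
\citep{lb2004,glx2006,gx2008,kk2008}.

\begin{lemma}
\label{lem:basic}
(i) If $m_\pi$ is finite, then
$G(\pi,\mu|B)=\phi_\pi(\mu,\Sigma_w)-\phi_\pi(\mu,\Sigma)$.

(ii) The minimax risk is $R_0$.
\end{lemma}

\Proof
Let $w:=\Sigma_w(\Sigma^{-1}y+B^\top\tilde y)$, which is $N_d(\mu,\Sigma_w)$
given $B$. Bayes' formula for the uniform prior says that the likelihood is
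$p_{\rm I}(\tilde y|y,B)N_d(w;\mu,\Sigma_w)$. Hence
\begin{equation}
p_\pi/p_{\rm I}=m_\pi(w;\Sigma_w)/m_\pi(y;\Sigma),
\label{eq:ratio}
\end{equation}
which gives (i). The prior $N_d(0,\tau\Sigma)$ has Bayes risk
$\frac12E\log|I+\frac{\tau}{1+\tau}B\Sigma B^\top|$, which increases to $R_0$
as $\tau\to\infty$. This gives (ii). \qed

Let $a>0$, and let $A$ be a $k\times d$ matrix of rank $k$ with
$A\Sigma A^\top\preceq I_k$. We use the priors
\begin{equation}
\pi_{A,a}(\mu):=\int_0^1
N_k(A\mu;0,\lambda^{-1}I-A\Sigma A^\top)\,\lambda^{a-k/2-1}\,\diff\lambda .
\label{eq:prior}
\end{equation}
As a function of $A\mu$, this is integrable if and only if $a>k/2$. For
$a=k/2-1$ it is, up to a constant, the $k$-dimensional Stein prior convolved
with $N_k(0,I-A\Sigma A^\top)$. In particular $A=\Sigma^{-1/2}$ and $a=d/2-1$
give the rescaled Stein prior $\pi_{{\rm S};\Sigma}$.

For $x\geq0$, define
$$
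J_b(x):=\int_0^1\lambda^{b-1}e^{-\lambda x}\diff\lambda,\qquad
F_j:=J_{a+j}/J_a,\qquad v:=F_2-F_1^2 .
$$
Thus $F_j$ is the $j$th moment, and $v$ the variance, of the density
$\lambda^{a-1}e^{-\lambda x}/J_a(x)$ on $(0,1)$. Also
$(\log J_a)''=-F_1'=v$.

\begin{lemma}
\label{lem:moments}
For $j\geq0$ the following inequalities hold.

(i) $xF_{j+1}\leq(a+j)F_j$ and $F_{j+1}\leq\frac{a+j}{a+j+1}F_j$.

(ii) $0\leq-F_j'\leq\frac{j}{a+j}F_{j+1}$.

(iii) $v\leq F_2/(a+1)$, $xv\leq F_1$, and $F_1\geq a/(a+1+x)$.

(iv) $xF_j''\geq-F_{j+1}$ and $F_1''\leq2F_3/(a+2)$.
\end{lemma}

\Proof
Integration by parts gives $xJ_{b+1}=bJ_b-e^{-x}$. The ratio $J_{b+1}/J_b$
decreases in $x$ and equals $b/(b+1)$ at $x=0$. This proves (i).

We have $F_j'=F_1F_j-F_{j+1}\leq0$. The quantity
$bJ_b=\int_0^1\exp(-xu^{1/b})\diff u$ is non-increasing in $b$, and hence so is
$J_{b+1}/(bJ_b)=\{1-e^{-x}/(bJ_b)\}/x$. Therefore
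$F_1F_j\geq aF_{j+1}/(a+j)$, which is (ii).

The case $j=1$ of (ii) reads $v\leq F_2/(a+1)$, or equivalently
$v\leq F_1^2/a$. Then $xv\leq F_1$ by (i). Moreover $(1/F_1)'\leq1/a$ and
$F_1(0)=a/(a+1)$. This proves (iii).

Finally, $F_j''=E[\lambda^j(\lambda-F_1)^2]-vF_j$, so
$xF_j''\geq-F_1F_j\geq-F_{j+1}$. Also
$F_1''=F_3-3F_1F_2+2F_1^3\leq F_3-F_1F_2=-F_2'$, to which (ii) applies. \qed

Let $\omega(\delta):=\delta e^{3\delta}/(1-\delta)$ for $0\leq\delta<1$. The
point of the next inequality is that the distribution of $Z$ does not depend
on $B$.

\begin{proposition}
\label{prop:key}
Let $D:=A(\Sigma-\Sigma_w)A^\top$ and $Z\sim N_k(A\mu,A\Sigma A^\top)$. For
every $B$ and $\mu$,
\begin{equation}
G(\pi_{A,a},\mu|B)\geq E_Z\Big[F_1\tr D-
\Big\{\frac{a+2}{2(a+1)}F_2+\frac{k+a+7}{a+2}\,\omega(\|D\|)F_3\Big\}
Z^\top DZ\Big],
\label{eq:key}
\end{equation}
where each $F_j$ is evaluated at $\|Z\|^2/2$. Consequently, if
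$\|D\|\leq\delta\leq1/15$ almost surely and $\bar D:=E\,D$, then
\begin{equation}
G(\pi_{A,a},\mu)\geq E\Big[F_1\Big(\tr\bar D-\{a+2+3(k+a+7)\delta\}
\frac{Z^\top\bar DZ}{\|Z\|^2}\Big)\Big].
\label{eq:key2}
\end{equation}
\end{proposition}

\Proof
Fix $B$ and put $\rho:=\|D\|<1$. Let $Z_0\sim N_k(A\mu,A\Sigma_wA^\top)$, and
let $W_s$ be an independent standard Brownian motion. For $0\leq s\leq1$, set
$$
Z_s:=Z_0+D^{1/2}W_s,\qquad
x_s:=\tfrac12\{\|Z_s\|^2+(1-s)\tr D\},\qquad q_s:=Z_s^\top DZ_s .
$$
Then $Z_1$ is distributed as $Z$, and $q_s\leq2\rho x_s$. The process $x_s$ is
a martingale with $\diff\langle x\rangle_s=q_s\diff s$ and
$\diff\langle x,q\rangle_s=2Z_s^\top D^2Z_s\diff s$. Define
$$
f(s):=EF_1(x_s),\qquad h_j(s):=E[F_j(x_s)q_s].
$$
All integrands below grow at most polynomially in $Z_s$, so the stochastic
integrals in It\^o's formula have mean zero.

\emph{Step 1.} Convolving (\ref{eq:prior}) with a Normal density gives
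$m_\pi(z;\Sigma_w)=(2\pi)^{-k/2}M(Az,D)$ and
$m_\pi(z;\Sigma)=(2\pi)^{-k/2}M(Az,0)$, where
$$
M(z,D):=\int_0^1\lambda^{a-1}|I-\lambda D|^{-1/2}
\exp\Big(-\frac\lambda2z^\top(I-\lambda D)^{-1}z\Big)\diff\lambda .
$$
By Lemma \ref{lem:basic}, the gain is $E\log M(Z_0,D)-E\log J_a(x_1)$. We have
$$
|I-\lambda D|^{-1/2}\geq e^{\lambda\tr D/2},\qquad
(I-\lambda D)^{-1}\preceq I+\lambda D+\frac{\rho}{1-\rho}\lambda^2D .
$$
Jensen's inequality for the density
$\lambda^{a-1}e^{-\lambda x_0}/J_a(x_0)$ therefore yields
$$
\log M(Z_0,D)\geq\log J_a(x_0)+F_1(x_0)\tr D
-\frac{q_0}{2}\Big\{F_2(x_0)+\frac{\rho}{1-\rho}F_3(x_0)\Big\}.
$$
By It\^o's formula,
$E\log J_a(x_1)-E\log J_a(x_0)=\frac12\int_0^1E[v(x_s)q_s]\diff s$. With Lemma
\ref{lem:moments} (iii) we obtain
\begin{equation}
G(\pi_{A,a},\mu|B)\geq f(0)\tr D-\frac{h_2(0)}2
-\frac1{2(a+1)}\int_0^1h_2(s)\diff s-\frac{\rho\,h_3(0)}{2(1-\rho)} .
\label{eq:step1}
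\end{equation}

\emph{Step 2.} We move each term to time $s=1$. By It\^o's formula and Lemma
\ref{lem:moments} (ii) and (iv),
\begin{align*}
h_j'&=E\big[F_j\tr D^2+2F_j'Z_s^\top D^2Z_s+\tfrac12F_j''q_s^2\big]
\geq-\rho\Big(1+\frac{2j}{a+j}\Big)h_{j+1},\\
f'&=\tfrac12E[F_1''q_s]\leq h_3/(a+2).
\end{align*}
As $h_4\leq h_3$, we have $h_3'\geq-3\rho h_3$, and so
$h_3(s)\leq h^*:=e^{3\rho}h_3(1)$ for all $s$. It follows that
$$
f(0)\geq f(1)-\frac{h^*}{a+2},\qquad
h_2(s)\leq h_2(1)+\rho\,\frac{a+6}{a+2}\,h^* .
$$
Since $\tr D\leq k\rho$, the right-hand side of (\ref{eq:step1}) is at least
$$
f(1)\tr D-\frac{a+2}{2(a+1)}h_2(1)
-\frac{\omega(\rho)h_3(1)}{2(a+2)}
\Big\{2k+\frac{(a+2)(a+6)}{a+1}+a+2\Big\}.
$$
The expression in braces is $2k+2a+9+5/(a+1)\leq2(k+a+7)$. This proves
(\ref{eq:key}).

For (\ref{eq:key2}), use $\|Z\|^2F_2\leq2(a+1)F_1$,
$\|Z\|^2F_3\leq2(a+2)F_1$, and $\omega(\delta)\leq3\delta/2$ for
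$\delta\leq1/15$. The resulting bound is linear in $D$ and can be averaged
over $B$. \qed

Let $U$ be an $r\times d$ matrix whose rows are orthonormal eigenvectors of
$\bar C$ for $c_1,\dots,c_r$. For $k/2-1\leq a<k-2$, put
$$
\delta_{k,a}:=\frac{k-a-2}{5(k+a+7)}<\frac1{15}.
$$

\begin{theorem}
\label{thm:main}
Let $\Sigma$ be fixed and let $B$ have any distribution with $0<R_0<\infty$.

(i) If $r\leq2$, then $p_{\rm I}$ is admissible.

(ii) If $r\geq3$, take $r/2-1\leq a<r-2$, $\delta:=\delta_{r,a}$, and
$$
A:=(\delta c_r)^{1/2}\diag(c_1,\dots,c_r)^{-1/2}\,U\Sigma^{-1/2}.
$$
Then, for every $\mu$,
\begin{equation}
G(\pi_{A,a},\mu)\geq
\frac{4a(r-a-2)\,\delta c_r}{5(2a+2+r\delta+\|A\mu\|^2)}>0 .
\label{eq:gain}
\end{equation}
The predictive density of $\pi_{A,a}$ dominates $p_{\rm I}$, and it is minimax
and admissible.

(iii) There is a proper prior with a minimax predictive density if and only
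if $r\geq5$.
\end{theorem}

Admissibility refers to the class of all predictive densities, including those
obtained from priors that depend on $B$.

\medskip
\Proof
Let $\theta:=\diag(c_i)^{-1/2}U\Sigma^{-1/2}\mu\in\mathbb R^r$, and let
$\theta'$ consist of orthonormal coordinates of the projection of
$\Sigma^{-1/2}\mu$ on $\ker\bar C$. Transform $y$ into $(z,z')$ in the same
way. Almost surely $B\Sigma^{1/2}$ vanishes on $\ker\bar C$, so $B\mu$ depends
on $\theta$ only. In these coordinates
\begin{equation}
\Sigma=\diag(\Sigma_0,I),\quad \Sigma_w=\diag(\Sigma_0-D_0,I),\quad
\Sigma_0=\diag(1/c_i),\quad ED_0=I_r .
\label{eq:canon}
\end{equation}
Lemma \ref{lem:adm} in the appendix says that a positive prior density
$\pi(\theta)=O((1+\|\theta\|)^{2-r})$ with bounded risk is admissible. Taking
$\pi=1$ gives (i).

In (ii) we have $D\preceq A\Sigma A^\top\preceq\delta I_r$ and
$\bar D=\delta c_rI_r$. Hence (\ref{eq:key2}) becomes
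$$
G(\pi_{A,a},\mu)\geq\tfrac25(r-a-2)\,\delta c_r\,EF_1 .
$$
Since $E\|Z\|^2\leq\|A\mu\|^2+r\delta$, Lemma \ref{lem:moments} (iii) and
Jensen's inequality give (\ref{eq:gain}). Minimaxity follows from Lemma
\ref{lem:basic}. The covariance matrix in (\ref{eq:prior}) lies between
$(1-\delta)\lambda^{-1}I$ and $\lambda^{-1}I$. Therefore $\pi_{A,a}$ is
bounded by a multiple of $J_a(\|A\mu\|^2/2)=O((1+\|\theta\|)^{-2a})$. As
$2a\geq r-2$, Lemma \ref{lem:adm} gives admissibility.

If $r\geq5$, we can choose $r/2<a<r-2$, and then $\pi_{A,a}$ is integrable in
$\theta$. Multiplying it by a probability density in $\theta'$ makes it proper
and leaves the predictive density unchanged. The converse part of (iii) is
Lemma \ref{lem:proper}. \qed

\section{Rotation invariant prior distributions}
\label{sec:radial}
The prior in Theorem \ref{thm:main} uses the matrix $\bar C$. We now turn to
the priors $\pi_\Sigma$ of \cite{kk2008}, which are shaped by $\Sigma$ alone.
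Let $d\geq3$. Until Theorem \ref{thm:rot}, $\Sigma$ is still fixed and the
distribution of $B$ is arbitrary.

\begin{theorem}
\label{thm:radial}
There is a rotation invariant superharmonic prior $\pi$ such that
$p_{\pi_\Sigma}$ dominates $p_{\rm I}$ if and only if $\kappa>2$. For each
$\kappa_0\in(2,d]$, a single $\pi$ works for all $\Sigma$ and all
distributions of $B$ with $\kappa\geq\kappa_0$.
\end{theorem}

\begin{theorem}
\label{thm:stein}
(i) If the predictive density of $\pi_{{\rm S};\Sigma}$ is minimax, then
$\kappa\geq d/2+1$.

(ii) Assume that
\begin{equation}
\big\|E[\omega(\|C\|)\,C]\big\|\leq\frac{d-2}{15(d+4)}\,c_1 .
\label{eq:leverage}
\end{equation}
Then this density dominates $p_{\rm I}$ if and only if $\kappa\geq d/2+1$, and
in that case the gain is positive at every $\mu$.
\end{theorem}

For one future response in regression, $\|C\|$ is the leverage of the future
point in the combined design. Thus (\ref{eq:leverage}) bounds a weighted
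average of a function of the leverage.

Both necessity statements come from one lemma, proved in Appendix
\ref{app:expansion}. Let $\pi$ be a non-constant rotation invariant
superharmonic prior, regarded as a function of the radius $\rho$. It is a
positive, concave and hence non-decreasing function of $\rho^{2-d}$. Put
$\psi(\rho):=-\rho\pi'(\rho)/\pi(\rho)$, using the right derivative. By
concavity, $0\leq\psi\leq d-2$, and $\rho^{d-2}\psi(\rho)$ is non-decreasing
and eventually positive. Fix a smooth $\chi\geq0$ supported in $(1,2)$ with
$\int\chi(s)\diff s/s=1$, and define
$$
\Psi(R):=\int\chi(\rho/R)\psi(\rho)\frac{\diff\rho}{\rho},\qquad
\epsilon(R):=\sup_{\rho\geq R/2}\psi(\rho).
$$

\begin{lemma}
\label{lem:riccati}
If $p_{\pi_\Sigma}$ is minimax, then there is a constant $K$ such that, for
all large $R$,
$$
R\Psi'(R)+(\kappa-2)\Psi(R)-\tfrac12\Psi(R)^2\geq-K\epsilon(R)/R .
$$
\end{lemma}

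\noindent{\bf Proof of Theorem \ref{thm:radial}.}\quad
Let $\kappa\geq\kappa_0>2$. Take $a:=\kappa_0/2-1$,
$\delta:=a/\{5(d+a+7)\}<1/15$, and $A:=\delta^{1/2}\Sigma^{-1/2}$. Then
$D=\delta C$, and (\ref{eq:key2}) gives
$G(\pi_{A,a},\mu)\geq\frac25a\delta c_1EF_1>0$. Moreover
$\pi_{A,a}=\pi_\Sigma$ with
\begin{equation}
\pi(\nu)=\int_{1-\delta}^\infty
N_d(\delta^{1/2}\nu;0,\tau I)\,(\tau+\delta)^{d/2-a-1}\diff\tau .
\label{eq:radialprior}
\end{equation}
The weight is non-decreasing because $a\leq d/2-1$. So $\pi$ is a mixture of
the functions $\int_t^\infty N_d(\delta^{1/2}\nu;0,\tau I)\diff\tau$. These
are Normal convolutions of the Stein prior, and hence $\pi$ is superharmonic.

Conversely, suppose that $\kappa\leq2$ and that $p_{\pi_\Sigma}$ dominates
$p_{\rm I}$. Then $\pi$ is not constant. Integration of the inequality in
Lemma \ref{lem:riccati} gives
$$
\Psi(R)\geq\Psi(R_1)-K\epsilon(R_1)/R_1\qquad(R\geq R_1)
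$$
for large $R_1$. By the definition of $\epsilon$, there are arbitrarily large
$R_1$ with $\psi(R_1/2)\geq\epsilon(R_1)/2>0$. For these, the monotonicity of
$\rho^{d-2}\psi$ gives $\Psi(R_1)\geq4^{2-d}\epsilon(R_1)/2$. Hence
$\liminf_{R\to\infty}\Psi(R)>0$. The lemma then shows that
$\liminf R\Psi'(R)>0$, which is impossible because $\Psi\leq d-2$. \qed

We shall use the following standard identity for $Y\sim N_d(\theta,I)$, in
which $\chi^2_n(t)$ has non-centrality $t$:
\begin{equation}
E[g(\|Y\|^2)Y_i^2]=Eg(\chi^2_{d+2}(\|\theta\|^2))
+\theta_i^2\,Eg(\chi^2_{d+4}(\|\theta\|^2)).
\label{eq:chisq}
\end{equation}

\noindent{\bf Proof of Theorem \ref{thm:stein}.}\quad
For the Stein prior, $\Psi=d-2$. Letting $R\to\infty$ in Lemma
\ref{lem:riccati} gives (i).

For (ii), take $A=\Sigma^{-1/2}$ and $a=d/2-1$, and assume $\kappa\geq a+2$.
Then $D=C$, the covariance of $Z$ is $I$, and the constant in
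(\ref{eq:leverage}) is $\delta_{d,a}$. We may suppose that $\bar C$ is
diagonal. Lemma \ref{lem:moments} (i) and (ii) give
$F_2(x+t)\geq F_2(x)e^{-2t/(a+3)}$. Since $\chi^2_2/2$ is standard
exponential, (\ref{eq:chisq}) yields
$$
\frac{a+2}{2(a+1)}E[F_2Z_i^2]\geq\frac{(a+2)(a+3)}{2(a+1)(a+5)}EF_2
\geq\frac9{20}EF_2 ,
$$
where the last step amounts to $a^2-4a+15\geq0$. Write
$\bar C=c_1I-(c_1I-\bar C)$. The matrix in parentheses is non-negative
definite with trace $c_1(d-\kappa)$, so
$$
\frac{a+2}{2(a+1)}E[F_2Z^\top\bar CZ]
\leq c_1\Big\{(a+2)EF_1-\frac9{20}(d-\kappa)EF_2\Big\}.
$$
By (\ref{eq:leverage}) and $\|Z\|^2F_3\leq2(a+2)F_2$, the average over $B$ of
the term containing $F_3$ in (\ref{eq:key}) is at most
$\frac25(d-a-2)c_1EF_2$. Using $F_1\geq F_2$, we conclude that
\begin{align*}
\frac{G(\pi_{{\rm S};\Sigma},\mu)}{c_1}
&\geq(\kappa-a-2)EF_1+\Big\{\frac9{20}(d-\kappa)-\frac25(d-a-2)\Big\}EF_2\\
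&\geq\frac{d-a-2}{20}\,EF_2>0 .
\end{align*}
\qed

Without rotation invariance, no condition on $\kappa$ makes every rotation
invariant superharmonic prior minimax.

\begin{example}
\label{ex:counter}
\rm
Let $\Sigma=I$, and let $B$ be a non-zero multiple of $e_J^\top$, where $J$ is
uniform on $\{1,\dots,d\}$. Then $C=c\,e_Je_J^\top$ with $0<c<1$, and
$\kappa=d$. Put $h:=\min(1,\pi_{\rm S})$ and $\pi:=1+th$. As $t\downarrow0$,
$$
G(\pi,\mu)/t\to Eh(\mu+\sqrt2\,\Sigma_w^{1/2}\xi)-Eh(\mu+\sqrt2\,\xi).
$$
Let $\mu=\rho u$ with $\|u\|=1$ and $\rho\to\infty$. By Taylor's formula and
$\Delta\pi_{\rm S}=0$, this limit equals, up to $O(\rho^{-d-3})$,
$$
\frac{c^2}{2d}\sum_j\partial_j^4\pi_{\rm S}(\mu)
=\frac{c^2(d-2)(d+4)}{2\rho^{d+2}}\Big\{(d+2)\sum_ju_j^4-3\Big\}.
$$
This is negative for $u=d^{-1/2}(1,\dots,1)^\top$. Hence $p_\pi$ is not
minimax for small $t$. If $C$ were replaced by its mean $(c/d)I$, the same
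prior would be minimax by \cite{glx2006}.
\end{example}

Lastly we return to the setting of Theorem 2.5 of \cite{kk2008}. In the arXiv
version of its proof, a vector $\mu^*$ is defined in terms of $\Sigma$ and
$\Sigma_w$ and is then treated as a constant under the expectation over these
matrices. We could not justify that step, and we do not use the theorem. The
next result gives its conclusion for a family of priors that, for $d\geq5$,
includes proper ones. A proper prior on $\mathbb R^d$ is never superharmonic.

\begin{theorem}
\label{thm:rot}
Let $\Sigma$ and $B$ be independent, with $0<ER_0<\infty$. Suppose that the
distributions of $\Sigma$ and $B^\top B$ are invariant under
$M\mapsto PMP^\top$ for all orthogonal $P$. Let $\pi$ be given by
(\ref{eq:radialprior}) with $d/2-1\leq a<d-2$ and $\delta=\delta_{d,a}$. Then
$E_\Sigma\,G(\pi_\Sigma,\mu)>0$ for every $\mu$.
\end{theorem}

\Proof
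By invariance, the averaged gain depends only on $\|\mu\|$. We may therefore
take $\mu$ uniform on a sphere, and then condition on
$\Sigma=\diag(\sigma_i)$ with $\sigma_1\leq\dots\leq\sigma_d$. Invariance
under sign changes shows that $\bar C$ is diagonal. Put
$b_i:=E[F_1Z_i^2/\|Z\|^2]$, where the expectation includes $\mu$. By
(\ref{eq:key2}), the conditional gain is at least
$$
\delta\sum_i\bar C_{ii}\Big(\sum_jb_j-\gamma b_i\Big),\qquad
\gamma:=d-\tfrac25(d-a-2)<d .
$$
By Chebyshev's sum inequality, this is positive if $\bar C_{ii}$ is
non-decreasing and $b_i$ is non-increasing in $i$.

Let $\Phi(t):=E\log\{|\diag(e^{t_i})+B^\top B|/|I+B^\top B|\}$. This function
is finite and symmetric. It is convex, because the determinant is a polynomial
in the $e^{t_i}$ with non-negative coefficients. So its partial derivatives
are ordered in the same way as the $t_i$. At $t_i=-\log\sigma_i$ we have
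$\partial_i\Phi=1-\bar C_{ii}$, which proves the first ordering.

For the second we may assume $\mu\neq0$. Write $Z=\delta^{1/2}Y$ with
$Y\sim N_d(\theta,I)$ and $\theta=\Sigma^{-1/2}\mu$, and let
$g(s):=F_1(\delta s/2)/s$. The density $f_n(s;t)$ of $\chi^2_n(t)$ satisfies
$$
t^{n/2-1}f_n(s;t)=s^{n/2-1}f_n(t;s),\qquad
\int_{s_0}^\infty f_n(t;s)\diff s=P(\chi^2_{n-2}(s_0)\leq t),
$$
as its Poisson series shows. By the first identity,
$$
H(t):=t^{d/2+1}Eg(\chi^2_{d+4}(t))
=\int_0^\infty s^{d/2}F_1(\delta s/2)f_{d+4}(t;s)\diff s .
$$
The function $s^{d/2}F_1(\delta s/2)$ is non-decreasing, since
$(xF_1)'=F_1-xv\geq0$. By the second identity, $H$ is non-decreasing too. The
direction $u=\theta/\|\theta\|$ has density proportional to
$(u^\top\Sigma u)^{-d/2}$ on the unit sphere, and
$\|\theta\|^2=\|\mu\|^2/u^\top\Sigma u$. Hence, by (\ref{eq:chisq}), $b_i-b_j$
is a positive multiple of
$$
\int_{\|u\|=1}(u_i^2-u_j^2)\,H(\|\mu\|^2/u^\top\Sigma u)\,\diff u .
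$$
If $i<j$ and $u_i^2>u_j^2$, exchanging $u_i$ and $u_j$ does not decrease
$u^\top\Sigma u$. So the integral is non-negative. \qed

\section{Application to Normal linear regression}
\label{sec:reg}
Let the training and future responses be
$$
y\sim N_p(X^\top\beta,\sigma^2I),\qquad
\tilde y\sim N_{\tilde p}(\tilde X^\top\beta,\tilde\sigma^2I),
$$
with known variances and with errors independent of each other and of the
designs. The $d\times p$ matrix $X$ has rank $d$. All risks are conditional on
$X$ and averaged over $\tilde X$. The conditional distribution of $\tilde X$
is arbitrary, subject to $0<E\log(1+\|\tilde X\|)<\infty$. Put
$$
\Sigma:=\sigma^2(XX^\top)^{-1},\qquad B:=\tilde X^\top/\tilde\sigma .
$$
Then $r$ is the dimension spanned by the supports of the future covariate
vectors.

\begin{theorem}
\label{thm:reg}
Theorems \ref{thm:main}, \ref{thm:radial} and \ref{thm:stein} hold for the
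regression problem, with $\mu=\beta$ and any $\tilde p\geq1$. In particular,
$p_{\rm I}$ is inadmissible if and only if $r\geq3$, and it is then dominated
by an admissible minimax predictive density whose prior does not depend on
the value of $\tilde X$.
\end{theorem}

\Proof
The least squares estimator is $N_d(\beta,\Sigma)$, and Bayesian predictive
densities depend on $y$ only through it. The residual vector is independent of
it and has a distribution free of $\beta$. By convexity of the loss, averaging
any predictive density over the residual vector does not increase its risk.
Domination, minimaxity and admissibility thus reduce to the model of
Section 1. \qed

Let $\tilde p=1$ and $\tilde X=\tilde x$. For each fixed $\tilde x\neq0$,
Theorem \ref{thm:main} (i) shows that $p_{\rm I}$ is admissible. So no
domination theorem for fixed designs can be applied to each $\tilde x$
separately. The improvement appears only on averaging over $\tilde x$, as in
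the paradox of \cite{brown1990}. If the training and future covariates have
the same distribution, that distribution need not be known.

\begin{corollary}
Let $d\geq3$ and $\tilde p=1$. Suppose that $\tilde x$ and the columns of $X$
are i.i.d.\ with a finite non-singular second moment matrix. Then, for almost
every sequence of training covariates and all sufficiently large $p$, the
rescaled Stein prior has strictly smaller risk than the uniform prior at every
$\beta\in\mathbb R^d$.
\end{corollary}

\Proof
Let $L:=\tilde x^\top\Sigma\tilde x/\tilde\sigma^2$. Then
$C=\Sigma^{1/2}\tilde x\tilde x^\top\Sigma^{1/2}/\{\tilde\sigma^2(1+L)\}$ and
$\omega(\|C\|)\|C\|\leq e^3L\min(L,1)$. Almost surely
$p\Sigma\to\sigma^2(E\tilde x\tilde x^\top)^{-1}$. Dominated convergence gives
$p\bar C\to(\sigma^2/\tilde\sigma^2)I$ and $pE[L\min(L,1)]\to0$. Hence
$\kappa\to d>d/2+1$, and (\ref{eq:leverage}) holds for large $p$. Theorem
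\ref{thm:stein} applies. \qed

\section{Conclusions and discussion}
A shrinkage prior chosen before the future design is seen can improve on the
uniform prior without any symmetry of the designs. The exact condition is
$r\geq3$ for general priors, $r\geq5$ for proper priors, and $\kappa>2$ for
rescaled rotation invariant superharmonic priors.

The prior of Theorem \ref{thm:main} does not require exact knowledge of
$\bar C$. By (\ref{eq:key2}), it still dominates the uniform prior under any
other distribution of $B$ for which
$\tr\bar D>\{r-\frac25(r-a-2)\}\|\bar D\|$.

Our numerical constants have not been optimized, and we do not know how far
(\ref{eq:leverage}) can be relaxed. Theorem \ref{thm:rot} covers the family
(\ref{eq:radialprior}), not every rotation invariant superharmonic prior.
Unknown variances are not treated.

\appendix
\section{Admissibility}
In Appendices A and B we use the coordinates (\ref{eq:canon}), and $K$ denotes
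constants that may change from line to line. The next proof follows the method
of \cite{blyth1951}. Logarithmic cutoffs were used for prediction by
\cite{bgx2008}, and recently by \cite{lk2026} for Gamma models.

\begin{lemma}
\label{lem:adm}
Let $0<\pi(\theta)\leq K(1+\|\theta\|)^{2-r}$, and let $p_\pi$ have bounded
risk. If $R_{\rm KL}(\hat p,\mu)\leq R_{\rm KL}(p_\pi,\mu)$ for all $\mu$,
then $\hat p=p_\pi$ almost everywhere.
\end{lemma}

\Proof
For $0<t\leq1$ let $g_t:=\exp(-tL^2)$, where
$L(\theta):=\log(e+\|\theta\|^2)$. Let $\mathbb E$ denote integration over
$\theta\sim\pi$, with $\theta'=0$, and over $(y,B,\tilde y)$ given the
parameter. The measure $g_t\pi$ is finite. Its Bayesian predictive density
$p_t$ satisfies $p_t/p_\pi=g^+/g^-$, where $g^-$ and $g^+$ are the posterior
means of $g:=g_t(\theta)$ under $\pi$, given $y$ and given $(y,B,\tilde y)$
respectively. Thus
$$
\Delta_t:=\mathbb E[g\,\KL(p_t\|p_\pi)]=\mathbb E[g\log(g^+/g^-)].
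$$
The inequality $\log s\leq s-1$ gives $\mathbb E[g\log(g^+/g)]\leq0$ and
$\mathbb E[g\log(g_t(z)/g^-)]\leq\mathbb E[g_t(z)-g]$. With
$\eta:=\log g_t(z)-\log g_t(\theta)$, it follows that
$$
\Delta_t\leq\mathbb E[g\,(e^\eta-1-\eta)]
\leq\mathbb E[g\,\eta^2e^{|\eta|}].
$$
Since $\|\nabla L^2\|\leq KL/(1+\|\theta\|)$, we have both
$$
|\eta|\leq K\|z-\theta\|\quad\mbox{and}\quad
|\eta|\leq Kt(1+\|z-\theta\|)^3L(\theta)/(1+\|\theta\|).
$$
Consequently
$$
\Delta_t\leq Kt^2\int\frac{L^2e^{-tL^2}}{(1+\|\theta\|)^r}\diff\theta
\leq Kt^2\Big(1+\int_1^\infty s^2e^{-ts^2}\diff s\Big)=O(t^{1/2}).
$$

Integrate the assumed risk inequality against $g_t\pi$ and subtract the Bayes
risk. This gives $\mathbb E[g\,\KL(p_t\|\hat p)]\leq\Delta_t$. As
$g_t\geq g_1$, Pinsker's inequality and the triangle inequality yield
$\mathbb E[g_1(\theta)\|\hat p-p_\pi\|_{L^1}^2]\leq8\Delta_t$. Now let
$t\to0$. \qed

\section{Proper priors in low dimensions}
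We need the following bound. If $\alpha$ is a bounded real random variable
independent of $\xi\sim N(0,1)$, then
\begin{equation}
\KL(\alpha+\xi\,\|\,\xi)\leq\tfrac12(E\alpha)^2+\tfrac14E\alpha^4 ,
\label{eq:immse}
\end{equation}
where the divergence is between the distributions. Indeed, let $I(s)$ be the
mutual information between $\alpha$ and $\sqrt s\,\alpha+\xi$, and let $V_s$
be the conditional variance of the former given the latter. Then
$I'(s)=\frac12EV_s$ \citep{gsv2005} and $I''(s)=-\frac12EV_s^2$
\citep{gwsv2011}. The left-hand side of (\ref{eq:immse}) is
$\frac12E\alpha^2-I(1)$, and $EV_s^2\leq E\alpha^4$. Taylor's formula at $s=0$
gives the bound.

\begin{lemma}
\label{lem:proper}
If $r\leq4$, no proper prior has a minimax predictive density.
\end{lemma}

\Proof
Suppose that $\pi$ is a finite measure and $p_\pi$ is minimax. If $r\leq2$,
then $p_\pi=p_{\rm I}$ by Lemma \ref{lem:adm}. By (\ref{eq:ratio}),
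$m_\pi(\cdot\,;\Sigma_w)$ is then constant along the range of
$\Sigma_wB^\top$ for some $B\neq0$. This contradicts its integrability.

Let $r\in\{3,4\}$, and write $D$ for $D_0$. Define
$$
u(z):=E\log m_\pi((z,\xi');\Sigma),\qquad
u_D(z):=E\log m_\pi((z,\xi');\Sigma_w),
$$
where the expectations are over $\xi'\in\mathbb R^{d-r}$. After multiplying
$\pi$ by a constant, we have $-K(1+\|z\|^2)\leq u\leq0$. Jensen's inequality
and the convolution identity for Normal densities give
\begin{equation}
\int e^{u}\diff z<\infty,\qquad
E_\xi\exp\{u_D(z+D^{1/2}\xi)-u(z)\}\leq1 .
\label{eq:uprop}
\end{equation}
Put $Q(t):=Eu(\sqrt t\,\xi)$ for $t\geq t_0:=8/c_r$. Averaging
$G(\pi,(\theta,0))\geq0$ over $\theta\sim N_r(0,tI-\Sigma_0)$, we get
\begin{equation}
Q(t)\leq E\,u_D((tI-D)^{1/2}\xi).
\label{eq:test}
\end{equation}
We shall deduce that
\begin{equation}
Q(T)\geq-(r-2)\log T-K .
\label{eq:lower}
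\end{equation}

Fix $D$ and $T>t_0$. Let $t$ range over $[t_0,T]$ with Lebesgue measure, and
put $\lambda:=1/t$. Given $t$, let
$$
z\sim N_r(0,t(I-2\lambda D)^{-1}),\qquad
w:=z-2\lambda Dz+D^{1/2}\xi,\qquad q:=z^\top Dz .
$$
Then $w\sim N_r(0,tI-D)$ given $t$. A bar will denote conditional expectation
given $z$. Recall that $E_Pf\leq\KL(P\|P_0)+\log E_{P_0}e^f$. Combining this
with (\ref{eq:uprop}), and with (\ref{eq:immse}) for
$\alpha=2\lambda\sqrt q$, we obtain
\begin{equation}
\overline{u_D(w)}-u(z)\leq2\bar\lambda^2q+4\overline{\lambda^4}q^2 .
\label{eq:cost}
\end{equation}

Put $b:=r/2-1\in\{1/2,1\}$. Given $z$, the density of $\lambda$ on
$[1/T,1/t_0]$ is proportional to $\lambda^{b-1}e^{\varphi(\lambda)}$, where
$\varphi'\leq-\|z\|^2/2+2\lambda q$. The derivative of
$(\lambda^b-T^{-b})e^\varphi$ has a non-negative integral over this interval.
Therefore
$$
\|z\|^2\bar\lambda\leq r-2+T^{-b}\|z\|^2\,\overline{\lambda^{1-b}}
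+4q\,\overline{\lambda^2}.
$$
Multiply by $\bar\lambda q/\|z\|^2$ and use
$\bar\lambda\,\overline{\lambda^s}\leq\overline{\lambda^{s+1}}$ for $s\geq0$:
$$
\bar\lambda^2q\leq(r-2)\bar\lambda\,q/\|z\|^2
+T^{-b}\,\overline{\lambda^{2-b}}\,q+K\,\overline{\lambda^3}\,q .
$$
Given $t$, we have $Eq=O(t)$, $Eq^2=O(t^2)$ and
$E[q/\|z\|^2]=\tr D/r+O(1/t)$, uniformly in $D$. Integration of
(\ref{eq:cost}) thus gives
\begin{equation}
\int_{t_0}^TE[u_D(w)-u(z)\,|\,t]\diff t\leq\frac{2(r-2)\tr D}{r}\log T+K .
\label{eq:cost2}
\end{equation}

Since $\lambda D\preceq I/8$, the density of $z$ given $t$ is
\begin{align*}
&N_r(z;0,tI)\,|I-2\lambda D|^{1/2}e^{\lambda^2q}\\
&\qquad=N_r(z;0,tI)(1-\lambda\tr D+\lambda^2q)+O(t^{-2})N_r(z;0,2tI).
\end{align*}
As $ED=I$, the first term averages to $(1+2\partial_t)N_r(z;0,tI)$. Averaging
(\ref{eq:cost2}) over $D$ and using (\ref{eq:test}), we find
$$
|Q(T)|\leq(r-2)\log T+K+K\int_{t_0}^Tt^{-2}|Q(2t)|\diff t .
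$$
The initial bound $|Q(t)|\leq Kt$ now gives $|Q(T)|=O(\log T)$. With this
improved bound the integral stays bounded, and (\ref{eq:lower}) follows.

On the other hand, let $Y_T:=T^{r/2}\exp u(\sqrt T\xi)$. For every $s\geq0$,
$$
E[Y_T;\|\xi\|>s]\leq\int_{\|z\|>s\sqrt T}e^u\diff z .
$$
So $Y_T$ has bounded mean and tends to zero in probability. Hence
$Q(T)+\frac r2\log T=E\log Y_T\to-\infty$. This contradicts (\ref{eq:lower}),
because $r-2\leq r/2$. \qed

\section{Proof of Lemma \ref{lem:riccati}}
\label{app:expansion}
We may assume $\Sigma=I$ and $\bar Ce_1=c_1e_1$. Write $\ell:=\log\pi$,
$\epsilon:=\epsilon(R)$ and $k(\rho):=\rho\chi(\rho/R)$. The function $-\ell'$
is $\rho^{1-d}$ times a non-decreasing function. So on $[R/2,3R]$ both the
supremum and the total variation of $\ell'$ are $O(\epsilon/R)$. Also
$\epsilon$ is at least a constant multiple of $R^{2-d}$. Errors that are
exponentially small in $R^2$ can therefore be absorbed in $O(\epsilon/R)$.

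For $0\prec S\preceq I$ and $R\leq\rho\leq2R$, put
$$
x:=\xi+S^{1/2}(\xi'+\xi''),\qquad
\Lambda:=\ell(\|\rho e_1+x\|)-\ell(\rho).
$$
If $E''$ denotes expectation over $\xi''$, then
$$
E\phi_\pi(\rho e_1+\xi,S)-\ell(\rho)=E\log E''e^\Lambda .
$$
All estimates below are uniform in $S$.

Let $\Lambda_0:=\Lambda1\{\|x\|\leq R/2\}$. Then
$|\Lambda_0|\leq2\epsilon\|x\|/R$ and $|\Lambda_0|\leq d$. Replacing $\Lambda$
by $\Lambda_0$ changes $E\log E''e^\Lambda$ by at most
$e^dE[e^\Lambda+|\Lambda|;\|x\|>R/2]$. This follows from $\log(1+s)\leq s$ in
one direction and from Jensen's inequality in the other. The change is
exponentially small, since the density of $x$ is at most $e^{-\|x\|^2/6}$ and
$K^{-1}(1+\rho)^{2-d}\leq\pi(\rho)\leq K(1+\rho^{2-d})$ for all $\rho>0$.
Because $\Lambda_0$ is bounded,
\begin{equation}
E\log E''e^{\Lambda_0}=E\Lambda_0+\tfrac12E\Var''\Lambda_0+O(\epsilon/R^3).
\label{eq:cumulant}
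\end{equation}

We integrate this against $k$, whose integral is $O(R^2)$. Write
$x=(x_1,x_\perp)$ and let $\|x\|\leq R/2$. In $\int k\Lambda\diff\rho$, first
replace $\ell$ by $\ell-\ell(R)=O(\epsilon)$, and then take $\|\rho e_1+x\|$
as the variable of integration in the term that involves $x$. The dependence
on $x$ passes to the smooth weight. It follows that the integral is smooth in
$x$, with third derivatives $O(\epsilon/R)$. Taylor's formula gives
$$
\int k\Lambda\diff\rho=\int\ell'\Big\{k\Big(x_1+\frac{\|x_\perp\|^2}{2\rho}\Big)
-\frac{k'x_1^2}{2}\Big\}\diff\rho+O(\epsilon\|x\|^3/R).
$$
The bound on the variation of $\ell'$ gives
$\int k\,|\Lambda-\ell'(\rho)x_1|\diff\rho=O(\epsilon\|x\|^2)$. Both
$\Lambda_0$ and $\ell'(\rho)x_1$ are $O(\|x\|/R)$, so
$$
\int k\,E\Var''\Lambda_0\,\diff\rho=S_{11}\int k\ell'^2\diff\rho+O(\epsilon/R).
$$

Insert these two expansions in (\ref{eq:cumulant}), using
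$x\sim N_d(0,I+2S)$. Subtract the case $S=I$ from the case $S=I-C$, and
average over $B$. By Lemma \ref{lem:basic} and minimaxity,
\begin{align*}
0&\leq\frac1{c_1}\int k(\rho)\,EG(\pi,\rho e_1+\xi)\diff\rho\\
&=\int\Big\{k'\ell'-(\kappa-1)\frac{k\ell'}{\rho}-\frac{k\ell'^2}{2}\Big\}
\diff\rho+O(\epsilon/R).
\end{align*}
Finally, $\int k'\ell'\diff\rho=R\Psi'-\Psi$ and
$\int k\ell'\rho^{-1}\diff\rho=-\Psi$, while $\int k\ell'^2\diff\rho\geq\Psi^2$
by Jensen's inequality. \qed

\end{document}
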